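# The cost of max-metric coordinates on rigid classes of Euclidean clouds of unordered points

Claude

*Autonomous unpublished manuscript*

## Abstract

Large collections of point clouds are often compared through lists of real-valued invariants, one coordinate at a time, that is, in the max metric. Such a list has distortion $D$ if every coordinate is 1-Lipschitz, while any clouds whose coordinates differ by at most $\varepsilon$ can be matched pointwise up to $D\varepsilon$. We determine the best distortion of $N$ coordinates on clouds of $m$ unordered points in $\mathbb{R}^n$, for any fixed $n\ge2$ and all $N$ above a polynomial in $m$. For clouds in a fixed coordinate system, the answer is $\max\{1,(m/\log N)^{n/(n+1)}\}$ up to constant factors. For clouds under rigid motion, the answer is the same up to a factor $O(\log^2m)$. Hence bounded distortion needs exponentially many invariants, already in the plane. The best lists of polynomial length have distortion $m^{2/3+o(1)}$ in $\mathbb{R}^2$ and $m^{3/4+o(1)}$ in $\mathbb{R}^3$. The lower bounds cover arbitrary Lipschitz coordinates, including learned ones, without complexity assumptions. The upper bounds prove existence and make no claim about running time.

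## 1. Importance of bi-continuous coordinates for comparing real objects

A molecule or a scanned solid is often stored as a *cloud*, which is a multiset of $m$ unordered points in $\mathbb{R}^n$. The stored numbers are noisy and depend on an order of points and on a coordinate system. Differences between clouds are therefore measured by the *bottleneck distance* and the *rigid distance*
$$\mathrm{BD}(A,B)=\min_{\beta}\max_{p\in A}|p-\beta(p)|,\qquad \mathrm{RD}(A,B)=\min_{g\in\mathrm{SE}(n)}\mathrm{BD}(gA,B),$$
where $\beta:A\to B$ runs over bijections and $\mathrm{SE}(n)$ is the group of rigid motions.

(Anonymous, 2025) asked for a complete invariant with a polynomial-time metric that is bi-Lipschitz equivalent to RD. They solved this problem in the plane with the constants $6$ and $3\sqrt2$, which are independent of $m$. Their Nested Bottleneck Metric compares two clouds by solving $m^2$ matching problems and combining the results.

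The ideal described in that work is simpler: coordinates on the space of rigid clouds, similar to latitude and longitude. Its search through almost $10^9$ pairs of molecules indeed starts with plain vectors of sorted distances in the max metric $L_\infty$. This metric is practical, because one coordinate that differs by more than the noise proves that two clouds are not near-duplicates, and a database can be sorted by this coordinate. Problem 1.1 asks how far such comparisons can go with the best possible invariants.

**Problem 1.1.** *For given $n,m,N$, find the infimum $D_{\rm rig}(m,N)$ of all numbers $D$, called* distortions, *for which there are real functions $f_1,\dots,f_N$ on $m$-point clouds in $\mathbb{R}^n$ with the following properties.*

***(a) Invariance:*** *every $f_i$ is preserved by rigid motion.*

***(b) Lipschitz continuity:*** *$|f_i(A)-f_i(B)|\le\mathrm{RD}(A,B)$ for all $i,A,B$.*

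***(c) Point matching:*** *$\mathrm{RD}(A,B)\le D\max_i|f_i(A)-f_i(B)|$ for all $A,B$.*

*Also find the analog $D_{\rm fix}(m,N)$ for* fixed *clouds, where (a) is dropped and* RD *is replaced with* BD.

Condition 1.1(c) implies completeness. An invariant in $(\mathbb{R}^N,L_\infty)$ with a Lipschitz constant $\lambda$ and a matching constant $\mu$ has distortion $\lambda\mu$ after rescaling. The functions $f_i$ may be sorted distances, outputs of neural networks, or distances to reference clouds. If $N$ is unrestricted and may be infinite, distances to all clouds give $D=1$. For fixed clouds in $\mathbb{R}$, sorting gives $D=1$ with $N=m$.

**Contributions.** Fix any dimension $n\ge2$. Theorem 5.4 gives constants $c,C>0$ depending only on $n$ such that, for all $m\ge2$ and $N\ge m^C$,
$$c\Delta\le D_{\rm fix}(m,N)\le C\Delta,\qquad c\Delta\le D_{\rm rig}(m,N)\le C\Delta\log^2m,$$
where $\Delta=\max\{1,(m/\log N)^{n/(n+1)}\}$. So Problem 1.1 is solved up to constant factors for fixed clouds and up to $O(\log^2 m)$ for rigid classes. In particular, no polynomial-length vector in the max metric can replace the Nested Bottleneck Metric while keeping constants independent of $m$.

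## 2. Past work on bi-continuous invariants of clouds

**Ordered points.** The square root of the Gram matrix has Euclidean distortion at most $\sqrt2$ under orthogonal maps (Derksen, 2024). (Blum-Smith et al., 2025) obtained constant distortion under rotations. For ordered clouds, Problem 1.1 also has a solution with constant $D$ and polynomial $N$, see Lemma D.1. Hence the obstruction comes from permutations.

**Unordered points.** Sorted projections give bi-Lipschitz vectors for fixed clouds. This idea goes back to Almgren, see (De Lellis & Spadaro, 2011), and was developed for learning by (Balan et al., 2022). Under rigid motion, (Widdowson & Kurlin, 2023) built complete Lipschitz invariants, and (Sverdlov et al., 2025) built bi-Lipschitz vector models, with extra assumptions for $n\ge3$. These works do not determine the best dependence of the constants on $m$.

**Persistence diagrams** are also compared by a bottleneck distance. Their embeddings into Hilbert spaces were obstructed by (Carrière & Bauer, 2019; Bubenik & Wagner, 2020) and constructed with explicit distortion functions by (Mitra & Virk, 2024). Lower bounds for Hilbert spaces do not answer Problem 1.1. For example, an $m$-dimensional cube with the max metric is far from Euclidean but needs only $m$ coordinates.

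**General embeddings in the max metric.** Any metric space of $Q$ points has distortion $D$ with $Q^{O(1/D)}D\log Q$ coordinates (Matoušek, 1996). Since cloud spaces have nets of exponential size, this bound gives a distortion of order at least $m/\log N$. For the Hausdorff distance in a fixed dimension and a bounded range of scales, polynomially many coordinates give distortion close to 1 (Farach-Colton & Indyk, 1999). Theorem 4.2 shows that asking for a bijection between points makes this number exponential.

**Borrowed methods.** Our lower bound uses a high-dimensional torus, as do the non-embeddability results of (Khot & Naor, 2006). Its counting step is close in spirit to the volume arguments for cycles in a discrete torus (Bollobás et al., 2008). The upper bounds use shifted grids (Hochbaum & Maass, 1985), exponential random shifts (Miller et al., 2013), tensor powers (Barvinok, 2014), halving as in deterministic sampling (Vishkin, 1991), and padded partitions (Gupta et al., 2003; Gottlieb & Krauthgamer, 2015).

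## 3. Conveyor clouds of unordered points

We fix $n\ge2$ and assume that $m\ge2$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line.

This section builds clouds whose points travel from a source to a sink along many parallel routes. After a full turn of any one route, the cloud is restored, except that one point has passed from the source to the sink. The result does not reveal which route was used.

**Definition 3.1** (network of size $h$)**.** *For an integer $h\ge1$, set $k=h^n$. Take the* source *$p=0$ and the* sink *$q=(2h+1,h,\dots,h,h+1)$ in $\mathbb{Z}^n$. For each of the $k$ indices $a\in\{1,\dots,h\}^n$, choose a* route *from $p$ to $q$, made of unit edges in positive coordinate directions, through the four points*
$$(2a_1,a_2,\dots,a_{n-1},0),\quad(2a_1,a_2,\dots,a_n),\quad(2a_1+1,a_2,\dots,a_n),\quad(2a_1+1,a_2,\dots,a_{n-1},h+1).$$
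*The edge between the two middle points is the* bridge *of this route. The* network *is the union of all routes. The* load *$w_e$ of an edge $e$ is the number of routes containing $e$.*

**Example 3.2** (a network in $\mathbb{R}^2$)**.** For $n=h=2$, four routes of length 8 join $(0,0)$ to $(5,3)$. Their bridges start at $(2,1),(2,2),(4,1),(4,2)$. The first edge from the source has load 4. Every bridge has load 1.

**Definition 3.3** (conveyor $\mathrm{Con}(\theta)$)**.** *Let $\theta\in\mathbb{R}^k$ satisfy $|\sum_a\theta_a|\le1$. The* flow *$x_e$ is the sum of $\theta_a$ over all routes containing an edge $e$. On each edge $e$ from $u$ to $v$, the cloud $\mathrm{Con}(\theta)$ has the $w_e$ points*
$$u+\frac{i+x_e-\lfloor x_e\rfloor}{w_e}(v-u),\qquad i=0,\dots,w_e-1.$$
*At each vertex $v$, it also has a stack of $n+1+\sum_{e\text{ into }v}\lfloor x_e\rfloor-\sum_{e\text{ out of }v}\lfloor x_e\rfloor$ coincident points.*

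Let $e_a\in\mathbb{R}^k$ be the standard basis vectors and let $\mathbf 1$ be their sum.

**Lemma 3.4** (motion of a conveyor)**.** *The number of points of $\mathrm{Con}(\theta)$ is independent of $\theta$ and is at most $Ch^{n+1}$.*

***(a)*** *$\mathrm{BD}(\mathrm{Con}(\theta),\mathrm{Con}(\theta'))\le\|\theta-\theta'\|_\infty$.*

***(b)*** *Let $\sum_a\theta_a=0$. Adding an integer vector with zero sum to $\theta$ preserves $\mathrm{Con}(\theta)$. Adding any $e_a$ only moves one point from $p$ to $q$.*

**Definition 3.5** (twin clouds $A(\theta)$, $A^*(\theta)$)**.** *Take $t\ge1$ copies of the network, shifted by consecutive multiples of $2h+2$ along the first axis, with sources $p_1,\dots,p_t$ and sinks $q_1,\dots,q_t$. Let $\theta\in(\mathbb{R}^k)^t$ have zero sum in each of its $t$ blocks. The cloud $A(\theta)$ has three parts.*

- *The $t$ conveyors defined by the blocks of $\theta$.*
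- *Two stationary* wires, *which fill the segments $[p_1,p_t]$ and $[q_1,q_t]$ with points at spacing $1/k$, including the endpoints.*
- *Stationary stacks at the vertices $z_0,\dots,z_n$, called* anchors, *of a simplex containing all networks and wires. The anchors are at distances greater than 1 from each other and from the networks and wires.*

*If the first two parts have $m_0$ points, the anchor $z_i$ has $(i+2)m_0$ points. Extra points are added at $z_n$ to get $m$ points in total. The* twin *$A^*(\theta)$ is obtained from $A(\theta)$ by moving the wire point $p_1$ to $q_1$. A* direction *is one of the $tk$ vectors equal to $e_a-\mathbf 1/k$ in one block and to zero in all other blocks.*

**Theorem 3.6** (geometry of twins)**.** *The twins are defined for all $m\ge Cth^{n+1}$ and have the following properties.*

***(a)*** *Both $A(\theta)$ and $A^*(\theta)$ are 1-Lipschitz in $\theta$ with respect to $\|\cdot\|_\infty$ and* BD.

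***(b)*** *$\mathrm{BD}(A(\theta+v),A^*(\theta))\le2/k$ for every direction $v$.*

***(c)*** *$\mathrm{BD}(A(\theta),A^*(\theta))\ge1/2$ and $\mathrm{RD}(A(\theta),A^*(\theta))\ge1/4$.*

## 4. A lower bound for all scalar invariants

**Definition 4.1** (features and separation)**.** *A* feature *on a metric space is a real 1-Lipschitz function. A family of features* $\delta$-separates *a pair $A,B$ if $|f(A)-f(B)|\ge\delta$ for some $f$ in this family.*

Since $\mathrm{RD}\le\mathrm{BD}$, any feature on rigid classes is a feature on fixed clouds. By Theorem 3.6(b), a feature that distinguishes twins must change along all $tk$ directions. Small steps in all these directions can be taken together, and their sum still moves each point only slightly. Lemma 4.2 turns this conflict into an exponential bound.

**Lemma 4.2** (one feature distinguishes few twins)**.** *Let $G$ be the finite group of vectors in $(k^{-2}\mathbb{Z}^k)^t$ with zero block sums, modulo integer vectors with zero block sums. For any feature $f$ on fixed clouds, the inequality $|f(A^*(\theta))-f(A(\theta))|\ge5/k$ holds for at most $3\cdot2^{-t}|G|$ elements $\theta\in G$.*

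**Theorem 4.2** (lower bound)**.** *If $N$ features on fixed clouds, or on rigid classes, of $m$ unordered points in $\mathbb{R}^n$, $n\ge2$, have distortion $D$ in the max metric, then*
$$N\ge\tfrac16\exp\big(cm/D^{1+1/n}\big).$$

The bound also holds if only clouds of distinct points are allowed. Such clouds are dense, so features extend to all multisets with the same distortion.

**Corollary 4.3** (no polynomial-time coordinates with constant distortion)**.** *Fix $n\ge2$. An invariant with values in $(\mathbb{R}^N,L_\infty)$, whose Lipschitz and matching constants are independent of $m$, has $N\ge2^{\Omega(m)}$. Hence it cannot be written down in polynomial time.*

**Corollary 4.4** (persistence diagrams)**.** *For $N\ge2$, any map from $m$-point persistence diagrams with their bottleneck distance to $(\mathbb{R}^N,L_\infty)$ has distortion at least $c(m/\log N)^{2/3}$.*

## 5. Upper bounds and the optimal exponent

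The exponent in Theorem 4.2 comes from a count. One network needs about $D$ bridges, which fill a box of side about $D^{1/n}$. Every route crosses this box, so one network costs about $D^{1+1/n}$ points. Each further network doubles the required number of features.

The results below show that no other construction is substantially harder. We first treat one scale $R$. In Theorems 5.1 and 5.2, the constants may also depend on a fixed exponent $b$.

**Theorem 5.1** (fixed clouds at one scale)**.** *Let $2\le D\le m$ be an integer and $R>0$. Any set of fixed $m$-point clouds of diameter at most $m^bR$ has at most $m^C\exp(Cm/D^{1+1/n})$ features that $(cR/D)$-separate all its pairs with $\mathrm{BD}\ge R$.*

**Theorem 5.2** (rigid classes at one scale)**.** *Let $2\le D\le m$ be an integer and $R>0$. Any set of rigid classes of $m$-point clouds of diameter at most $m^bR$ has at most $m^C\exp(Cm/D^{1+1/n})$ features that $\frac{cR}{D\log^2m}$-separate all its pairs with $\mathrm{RD}\ge R$.*

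Cloud spaces are unbounded and have infinitely many scales. Theorem 5.3 handles both difficulties by a polynomial factor in the number of features.

**Theorem 5.3** (from one scale to all scales)**.** *There is $b=b(n)$ with the following property. Let $(X,d)$ be the space of fixed $m$-point clouds or of their rigid classes, and let $0<\gamma\le1$, $N_0\ge1$. Assume that, for every $R>0$, each subset of diameter at most $m^bR$ has $N_0$ features that $\gamma R$-separate all its pairs with $d\ge R$. Then $X$ has at most $m^CN_0$ features with distortion at most $C/\gamma$ in the max metric.*

**Theorem 5.4** (optimal distortion)**.** *Fix $n\ge2$. For all $m\ge2$ and $N\ge m^C$, set $\Delta=\max\{1,(m/\log N)^{n/(n+1)}\}$. Then*
$$c\Delta\le D_{\rm fix}(m,N)\le C\Delta,\qquad c\Delta\le D_{\rm rig}(m,N)\le C\Delta\log^2m.$$
*The lower bounds hold for all $N\ge2$.*

Table 1. The best distortion on rigid classes in the max metric, by Theorem 5.4.

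| number $N$ of coordinates | $\mathbb{R}^2$ | $\mathbb{R}^3$ |
|---|---|---|
| $m^C$ for a large constant $C$ | $m^{2/3+o(1)}$ | $m^{3/4+o(1)}$ |
| $\exp(m^\alpha)$ for fixed $0<\alpha<1$ | $m^{2(1-\alpha)/3+o(1)}$ | $m^{3(1-\alpha)/4+o(1)}$ |

## 6. Discussion: conclusions and limitations

The bottleneck distance between two fixed clouds is computable in polynomial time. Yet a list of coordinates, prepared for each cloud separately, must have exponential length to approximate this distance within a constant factor in the max metric. This gap supports the design of (Anonymous, 2025), where fast vectors act as filters and a matching metric makes the final decision. Any polynomial pool of Lipschitz scalar filters underestimates some distances by a factor $m^{n/(n+1)-o(1)}$, in whatever order the filters are applied.

The results have four limitations. First, a factor $\log^2m$ remains between the bounds for rigid classes. Second, the upper bounds use large nets and give neither a polynomial-time algorithm nor a description of realizable values. Third, only the max metric is treated. Fourth, the bounds concern all clouds, and smaller classes such as chemically realistic molecules may have better coordinates.

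## References

Anonymous. Machine learning on rigid classes of Euclidean clouds of unordered points. Manuscript submitted to ICML, 2025.

Balan, R., Haghani, N., and Singh, M. Permutation invariant representations with applications to graph deep learning. *arXiv:2203.07546*, 2022.

Barvinok, A. Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*, 2014.

Blum-Smith, B., Derksen, H., Mixon, D. G., Qaddura, Y., and Vose, B. Estimating the Euclidean distortion of an orbit space. *arXiv:2506.04425*, 2025.

Bollobás, B., Kindler, G., Leader, I., and O'Donnell, R. Eliminating cycles in the discrete torus. *Algorithmica*, 50, 2008.

Bubenik, P. and Wagner, A. Embeddings of persistence diagrams into Hilbert spaces. *Journal of Applied and Computational Topology*, 4, 2020.

Carrière, M. and Bauer, U. On the metric distortion of embedding persistence diagrams into separable Hilbert spaces. In *SoCG*, 2019.

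De Lellis, C. and Spadaro, E. $Q$-valued functions revisited. *Memoirs of the AMS*, 211, 2011.

Derksen, H. Bi-Lipschitz quotient embedding for Euclidean group actions on data. *arXiv:2409.06829*, 2024.

Farach-Colton, M. and Indyk, P. Approximate nearest neighbor algorithms for Hausdorff metrics via embeddings. In *FOCS*, 1999.

Gottlieb, L.-A. and Krauthgamer, R. A nonlinear approach to dimension reduction. *Discrete & Computational Geometry*, 54, 2015. arXiv:0907.5477.

Gupta, A., Krauthgamer, R., and Lee, J. R. Bounded geometries, fractals, and low-distortion embeddings. In *FOCS*, 2003.

Hochbaum, D. S. and Maass, W. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32, 1985.

John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

Khot, S. and Naor, A. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334, 2006.

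Matoušek, J. On the distortion required for embedding finite metric spaces into normed spaces. *Israel Journal of Mathematics*, 93, 1996.

Miller, G. L., Peng, R., and Xu, S. C. Parallel graph decompositions using random shifts. In *SPAA*, 2013.

Mitra, A. and Virk, Ž. Geometric embeddings of spaces of persistence diagrams with explicit distortions. *arXiv:2401.05298*, 2024.

Sverdlov, Y., Rosen, E., and Dym, N. Toward bilipshiz geometric models. *arXiv:2511.11735*, 2025.

Vishkin, U. Deterministic sampling: a new technique for fast pattern matching. *SIAM Journal on Computing*, 20, 1991.

Widdowson, D. E. and Kurlin, V. A. Recognizing rigid patterns of unlabeled point clouds by complete and continuous isometry invariants with no false negatives and no false positives. In *CVPR*, 2023.

## Introduction to appendices

Appendix A proves all results of sections 3 and 4. Appendix B gives two lemmas that reduce numbers of features. Appendix C proves Theorems 5.1 and 5.2. Appendix D proves Theorems 5.3 and 5.4.

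The symbol poly denotes any quantity bounded by $m^C$. The distance to any non-empty set is a feature. We use two more elementary facts.

**Covering.** In both cloud spaces, a ball of radius $r$ is the image of a product of $m$ Euclidean balls of radius $r$. Hence it is covered by $(3/\varepsilon)^{nm}$ balls of radius $\varepsilon r$ for $0<\varepsilon\le1$.

**Bases.** Any finite list of vectors in $\mathbb{R}^n$ contains a *base* of $n$ vectors, possibly repeated, whose linear combinations with coefficients in $[-1,1]$ include the whole list. Indeed, choose from the list a basis of its span with the maximum volume and apply Cramer's rule.

## A. Proofs for sections 3 and 4

***Proof of Lemma 3.4.*** The net inflow is $\sum\theta_a$ at $q$, its negative at $p$, and zero elsewhere. At most $n$ edges enter any vertex. Hence every stack has at least $(n+1)-1-n=0$ points. The floors cancel in the sum of all stacks, so the total number of points is constant. Every route has $(n+1)h+2$ edges. Thus $\sum_ew_e$ and the number of vertices are at most $Ckh=Ch^{n+1}$.

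**(a)** Let the flow on an edge from $u$ to $v$ increase to an integer. In the limit, its points sit at the fractions $1/w_e,\dots,1$ of the edge. At the integer value, they sit at $0,\dots,1-1/w_e$, while the stack at $u$ loses one point and the stack at $v$ gains one. These two multisets coincide. The same cancellation applies to each edge separately if several flows become integers together.

So the cloud moves continuously when $\theta$ moves linearly to $\theta'$ in unit time. Apart from finitely many moments, stacks are constant and points on an edge $e$ have speed $|x_e-x'_e|/w_e\le\|\theta-\theta'\|_\infty$. The triangle inequality for BD gives (a).

**(b)** Adding an integer vector preserves the fractional parts of all flows. Each stack changes by the net inflow of the added vector. This inflow vanishes everywhere for a vector with zero sum. For $e_a$, it equals $-1$ at $p$, $1$ at $q$, and zero elsewhere. □

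***Proof of Theorem 3.6.*** The wires have at most $Cthk$ points, so $m_0\le Cth^{n+1}$. Anchors multiply this number by a constant. Part **(a)** follows from Lemma 3.4(a), because all points outside the conveyors are stationary.

**(b)** Let $v$ equal $e_a-\mathbf1/k$ in block $j$. By Lemma 3.4, the cloud $A(\theta+v)$ is within $1/k$ of the cloud $A(\theta)$ with one point moved from $p_j$ to $q_j$. The latter cloud is within $1/k$ of $A^*(\theta)$: shift the wire points between $p_1,p_j$ and between $q_1,q_j$ by one place.

**(c)** Let $\Sigma^-$ be the union of $[p_1,p_t]$ and the parts of all routes before their bridges. Let $\Sigma^+$ be the union of $[q_1,q_t]$ and the parts after the bridges. In coordinates $y_1,\dots,y_n$,
$$\Sigma^-\subset\{y_n=0\}\cup\{y_1\text{ even},\ y_n\le h\},\qquad\Sigma^+\subset\{y_n=h+1\}\cup\{y_1\text{ odd},\ y_n\ge1\}.$$
Hence $\Sigma^\pm$ are at distance at least 1. Different bridges are also at distance at least 1. Each bridge carries one moving point, which is the same in both twins.

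Form one group from $\Sigma^-$ and the bridge points at distance less than $1/2$ from $\Sigma^-$. Form another group from $\Sigma^+$, the remaining bridge points, and the anchors. These groups are at distance at least $1/2$ and together contain both twins. The twins have different numbers of points in the first group, so $\mathrm{BD}\ge1/2$.

Assume that a rigid motion $g$ matches the twins with all errors less than $1/4$. The open ball of radius $1/4$ around $gz_i$ then contains more than $m_0$ points of $A^*(\theta)$. Hence it contains one anchor $z_{i'}$ and nothing else. Comparing the sizes of stacks gives $i'\ge i$. The map $i\mapsto i'$ is injective, so $i'=i$. By convexity, $g$ moves every point of the simplex by less than $1/4$. Then $\mathrm{BD}(A(\theta),A^*(\theta))<1/2$, a contradiction. □

***Proof of Lemma 4.2.*** By Lemma 3.4(b), the functions $F(\theta)=f(A(\theta))$ and $F^*(\theta)=f(A^*(\theta))$ are well-defined on $G$. Set $\varepsilon=1/k$ and list the directions as $v_1,\dots,v_{tk}$. All vectors $\varepsilon v_i$ belong to $G$. For an integer $j$, set
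$$V_0=\{\theta:\ j\varepsilon\le F(\theta)<(j+1)\varepsilon,\ \ |F^*(\theta)-F(\theta)|\ge5\varepsilon\},\qquad V_i=V_{i-1}\cup(V_{i-1}+\varepsilon v_i).$$
Any sum of distinct directions has all coordinates in $[-1,1]$. Hence every $\theta'\in V_i$ is within $\varepsilon$ of some $\theta\in V_0$ in the max norm. By Theorem 3.6(a),
$$(j-1)\varepsilon\le F<(j+2)\varepsilon\quad\text{on }V_i.\tag{1}$$

For these $\theta,\theta'$ and any direction $v$, Theorem 3.6(a,b) gives $|F(\theta'+v)-F^*(\theta)|\le3\varepsilon$. Thus $|F(\theta'+v)-F(\theta)|\ge2\varepsilon$, and (1) implies that $\theta'+v\notin V_i$. So every set $V=V_i$ is disjoint from $V+v$. Splitting $v$ into $k$ equal steps, we get
$$|V|=|(V+v)\setminus V|\le\sum_{l=0}^{k-1}\big|(V+(l+1)\varepsilon v)\setminus(V+l\varepsilon v)\big|=k\,|(V+\varepsilon v)\setminus V|.$$
Therefore $|V_i|\ge(1+1/k)|V_{i-1}|$ and $|V_{tk}|\ge(1+1/k)^{tk}|V_0|\ge2^t|V_0|$.

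By (1), each element of $G$ belongs to $V_{tk}$ for at most three integers $j$. Summing over $j$ proves the lemma. □

***Proof of Theorem 4.2.*** Choose $h=\lceil(20D)^{1/n}\rceil$ and the largest $t$ allowed by Theorem 3.6, so $t\ge cm/D^{1+1/n}-1$. If $t\ge1$, Theorem 3.6(c) implies that some feature separates each pair of twins by at least $1/(4D)\ge5/k$. Lemma 4.2 gives $N\ge2^t/3$. This inequality is also true for $t=0$. □

***Proof of Corollaries 4.3 and 4.4.*** The first is the case of constant $D$. For the second, take $n=2$ and translate all twins so far above the diagonal that optimal matchings avoid it. The distance between these diagrams is between $\mathrm{BD}/\sqrt2$ and BD, so twins are more than $1/4$ apart. The proof of Theorem 4.2 uses only these clouds and applies unchanged. □

## B. Two lemmas on reducing the number of features

Lemma B.1 combines $Q$ lists of features at the cost of a small power of $Q$. It is a version of the trade-off in (Matoušek, 1996), proved by the random shifts of (Miller et al., 2013).

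**Lemma B.1** (selection of a list)**.** *Let $0<\delta\le r/8$. Let a metric space $U$ of diameter at most $\rho$ have a $(\delta/2)$-net of $P$ points. Let $U$ be covered by non-empty sets $U_1,\dots,U_Q$, possibly repeated, where $Q\ge2$. Give each $U_i$ a list of $M$ features on $U$. Then there are at most*
$$CMQ^{16\delta/r}(1+\rho/\delta)\log Q\,\log(2P)$$
*features that $(\delta/2)$-separate every pair $A,B$ with the following property: the list of $U_i$ does $3\delta$-separate $A,B$ whenever $d(A,U_i)\le r$.*

***Proof.*** Take independent exponential random variables $\beta_i$ with mean $\mu=r/(8\log Q)$. Set
$$V_i=\{x:\ \beta_i-d(x,U_i)\ge\beta_j-d(x,U_j)+2\delta\ \text{ for all }j\ne i\}.$$
For $x\in V_i$, $y\in V_j$, $i\ne j$, adding the two defining inequalities gives $d(x,y)\ge2\delta$.

For every real $s$, we have $\Pr(\beta_i\ge s+2\delta)\ge e^{-2\delta/\mu}\Pr(\beta_i\ge s)$. Condition on the other variables and sum over $i$. It follows that any given $x$ belongs to some $V_i$ with probability at least $e^{-2\delta/\mu}=Q^{-16\delta/r}\ge Q^{-2}$. Also $\Pr(\max\beta_i>r/2)\le Q^{-3}$. By a union bound, there are $\lceil2Q^{16\delta/r}\log(2P)\rceil$ trials such that every net point belongs to some $V_i$ in a trial with $\max\beta_i\le r/2$.

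Shift the given features $f_{i1},\dots,f_{iM}$ to have values in $[0,\rho]$. Let $T$ run over the $2\lceil\log_2Q\rceil$ sets of indices obtained by fixing one binary digit. For every trial, every $T$, every $l\le M$, and every integer $0\le s\le\rho/\delta$, take as a feature the distance to the set
$$S=\bigcup_{j\in T}\{x\in V_j:\ s\delta\le f_{jl}(x)<(s+1)\delta\},$$
if this set is non-empty.

Given $A,B$, take a net point $A'$ within $\delta/2$ of $A$ and a trial as above with $A'\in V_i$. Since $A$ lies in some $U_j$, we have $d(A',U_i)\le r/2+\delta/2$, so $d(A,U_i)\le r$. Choose $l$ with $|f_{il}(A)-f_{il}(B)|\ge3\delta$ and set $s=\lfloor f_{il}(A')/\delta\rfloor$.

At most one set $V_j$ is at distance less than $\delta$ from $B$. Choose $T$ that contains $i$ and excludes this $j$ if $j\neq i$. Then $A'\in S$, so $d(A,S)\le\delta/2$. Any $x\in S\cap V_i$ has $|f_{il}(x)-f_{il}(B)|\ge3\delta/2$. Hence $d(B,S)\ge\delta$. □

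Lemma B.2 is a weak form of a result of (Barvinok, 2014).

**Lemma B.2** (few test vectors)**.** *Let $E$ be a normed space of dimension at most $q$. For an integer $l\ge1$, set $H=e(1+q/l)$. There is a set $\Psi$ of at most $H^{2l}$ unit vectors such that every linear functional $\lambda$ on $E$ satisfies $\max_{\psi\in\Psi}|\lambda(\psi)|\ge\|\lambda\|/\sqrt H$.*

***Proof.*** The tensors $\pm\psi^{\otimes l}$ with $\|\psi\|=1$ span a space of dimension $s\le\binom{q+l}{l}\le H^l$. Give this space the Euclidean norm whose unit ball is the minimum-volume ellipsoid containing these tensors. By the theorem of (John, 1948), there are at most $s^2$ contact points $u_i=\pm\psi_i^{\otimes l}$ and weights $\alpha_i>0$ with sum $s$ such that $|y|^2=\sum\alpha_i(y\cdot u_i)^2$ for all $y$. If $y$ represents $\lambda^{\otimes l}$, then $\|\lambda\|^{2l}\le|y|^2\le s\max_i\lambda(\psi_i)^{2l}$. □

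## C. Proofs of the upper bounds at one scale

In Lemma C.1 and the proof of Theorem 5.1, all distances in $\mathbb{R}^n$, including those in BD, use the max norm. This choice changes only constants.

**Lemma C.1** (clouds in few cells)**.** *Let $2\le D\le m$ and $m/D\le k\le\mathrm{poly}$. Let $\Omega$ be a union of at most $k$ half-open unit cells of a cubic grid, with diameter at most* poly. *For any $1\le j\le m$, the space of $j$-point clouds in $\Omega$ has $\mathrm{poly}\cdot e^{Ck/D}$ features that $(c/D)$-separate all pairs with $\mathrm{BD}>40$.*

***Proof.*** **Types.** Set $\Gamma=D^{1/4}$. Let a cloud $Y$ have $Y(v)$ points in a cell $v$. Its *type* is the function $\omega$ that equals 0 on empty cells and equals the least power $\Gamma^{i(v)-1}\ge Y(v)$, with an integer $i(v)\ge1$, on other cells. So $Y(v)\le\omega(v)\le\Gamma Y(v)$.

Set $i(v)=0$ on empty cells. By concavity, $\sum_vi(v)\le2k+k\log_\Gamma(1+m/k)\le10k$. Hence there are at most $\binom{11k}{k}\le2^{11k}$ types. Let $U_\omega$ be the set of clouds of type $\omega$. Let $U_\omega^+$ consist of all clouds at distance less than 1 from $U_\omega$.

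**Linear tests.** Let $v^+$ be the cube of side 5 concentric with a cell $v$ of $\Omega$. Let $E$ be the space of continuous functions on $\bigcup v^+$ that are affine in each variable on every grid cell. Such a function is determined by its values at vertices, so $\dim E\le q=6^nk$. Define
$$\|\psi\|=\max|\psi|+\sum_v\omega(v)\,\mathrm{Lip}(\psi|_{v^+}),\qquad\psi(Y)=\sum_{y\in Y}\psi(y).$$

Any $Y\in U_\omega^+$ is matched with a cloud of type $\omega$ with errors less than 1. Assign each point of $Y$ to the cell of its partner. At most $\omega(v)$ points are assigned to $v$, and they remain in $v^+$ after moving by at most 1. Hence
$$|\psi(Y)-\psi(Y')|\le\|\psi\|\,\mathrm{BD}(Y,Y')\quad\text{if }Y\in U_\omega^+\text{ and }\mathrm{BD}(Y,Y')\le1.\tag{2}$$

**A test for a distant pair.** Let $A,B\in U_\omega^+$ and $\mathrm{BD}(A,B)>40$. We claim that the functional $\lambda(\psi)=\psi(A)-\psi(B)$ has norm at least $c/\Gamma$.

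By Hall's theorem, there is $S\subset A$ such that the multiset $B_S$ of points of $B$ within distance 40 of $S$ has fewer than $|S|$ points. Let $\phi$ be the distance to $S$. Take the function equal to 1 for $\phi\le10$, equal to 0 for $\phi\ge30$, and linear in $\phi$ in between. Let $\psi\in E$ interpolate it at the grid vertices. Then $0\le\psi\le1$, $\psi=1$ for $\phi\le9$, and $\psi=0$ for $\phi\ge31$. Therefore
$$\lambda(\psi)=|S|-|B_S|+\sum_{y\in A\setminus S}\psi(y)+\sum_{y\in B_S}(1-\psi(y)).$$

Call a cell $v$ *active* if $\psi$ is non-constant on $v^+$. Then $4<\phi<36$ on $v^+$. Since $A,B\in U_\omega^+$, the open cube of side 3 concentric with an active $v$ contains at least $\omega(v)/\Gamma$ points of $A\setminus S$ and at least $\omega(v)/\Gamma$ points of $B_S$. On this cube, $\psi$ varies by at most $3/20$. So either $\psi\ge1/3$ throughout the cube or $1-\psi\ge1/3$ throughout the cube.

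Every point lies in at most $3^n$ such cubes. If $W$ is the sum of $\omega(v)$ over active cells, we get $\lambda(\psi)\ge1+W/(3^{n+1}\Gamma)$, while $\|\psi\|\le1+nW$. The claim follows.

**The list of a type.** Apply Lemma B.2 with $l=\lceil q/D^{3/2}\rceil$. Then $H\le6D^{3/2}$ and $|\Psi|\le H^{2l}\le\mathrm{poly}\cdot e^{Ck/D}$. For each pair in the claim, some $\psi\in\Psi$ satisfies
$$|\psi(A)-\psi(B)|\ge\frac{c}{\Gamma\sqrt H}\ge2\eta,$$
where $\eta=c'/D\le1/8$ for a small constant $c'>0$.

Let the list of $\omega$ consist of the distance to $U_\omega$ and the distances to all non-empty sets $\{Y\in U_\omega^+:s\eta\le\psi(Y)<(s+1)\eta\}$, where $\psi\in\Psi$ and $s\in\mathbb{Z}$. Since $|\psi(Y)|\le m$, this list has size $\mathrm{poly}\cdot e^{Ck/D}$.

Let $\mathrm{BD}(A,B)>40$ and let $A$ be within $1/2$ of $U_\omega$. If $B\notin U_\omega^+$, the distance to $U_\omega$ separates $A,B$ by at least $1/2$. Otherwise take $\psi$ as above and the set for $\psi$ that contains $A$. By (2), this set is at distance at least $\eta$ from $B$.

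Lemma B.1 with $Q=2^{11k}$, $r=1/2$, $\delta=\eta/3$, and $\log P\le\mathrm{poly}$ completes the proof. □

***Proof of Theorem 5.1.*** Rescale so that all pairs to be separated have $\mathrm{BD}\ge41$ in the max norm and $R$ is a constant. All points of all given clouds are within distance poly of the points of one reference cloud.

**Regions.** Set $h=\lceil D^{1/n}\rceil$ and $\eta=1/(2D)$. Consider the $hD$ grids of half-open cubes of side $h$, shifted by $(i/D,\dots,i/D)$ for $0\le i<hD$. Any coordinate of any point is at distance less than $\eta$ from a wall for at most one shift. Hence, for any cloud $A$, some grid has at most $nm/(hD)$ points of $A$ at distance less than $\eta$ from its walls.

In this grid, link two cubes if both meet the open $\eta$-ball around one point of $A$. A *region* of $A$ is the union of the cubes in a connected component that contains a point of $A$. Each ball meets at most $2^n$ cubes, and only balls near walls meet more than one. So a region has at most $w=\lceil n2^nm/(hD)\rceil$ cubes.

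Call a cloud *clean* for $\Omega$ if the open $\eta$-ball around each of its points lies inside $\Omega$ or is disjoint from $\Omega$. By construction, $A$ is clean for each of its regions.

Linked cubes touch each other, and each cube touches fewer than $3^n$ others. In a graph of bounded degree, at most $C^w$ connected sets of at most $w$ vertices contain a given vertex. There are poly choices of a shift and of a cube near the reference cloud. So at most $\mathrm{poly}\cdot C^w$ regions occur for all given clouds together.

**Features.** A region consists of at most $k=wh^n$ unit cells, where $m/D\le k\le2^nwD$. For each region $\Omega$ and each $j\le m$, Lemma C.1 gives $\mathrm{poly}\cdot e^{Cw}$ features $f$ with separation $2\delta$, where $\delta=c/D\le\eta$. For every such $f$ and $s\in\mathbb{Z}$, take the distance to the set
$$S=\{Y\text{ clean for }\Omega:\ |Y\cap\Omega|=j,\ \ s\delta\le f(Y\cap\Omega)<(s+1)\delta\},$$
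if it is non-empty. Only poly values of $s$ occur. Since $w\le1+Cm/D^{1+1/n}$, the total number of features is as required.

**Separation.** Let $\mathrm{BD}(A,B)>40$. For some region $\Omega$ of $A$, the clouds $A\cap\Omega$ and $B\cap\Omega$ have different sizes or are at distance greater than 40. Otherwise the matchings in all regions would combine into a matching of all $m$ points.

Set $j=|A\cap\Omega|$. Choose any $f$ in the first case and a separating $f$ in the second. Choose $s$ so that $A\in S$. Suppose that $\mathrm{BD}(Y,B)<\delta$ for some $Y\in S$. Since $Y$ is clean, the matching preserves membership in $\Omega$. Then $|B\cap\Omega|=j$ and $|f(B\cap\Omega)-f(A\cap\Omega)|<2\delta$, a contradiction. So $B$ is at distance at least $\delta$ from $S$. □

***Proof of Theorem 5.2.*** Represent all classes in the given set $U$ by clouds with the center of mass at 0. The metric $d_0(A,B)=\min_{g\in\mathrm{SO}(n)}\mathrm{BD}(gA,B)$ satisfies $\mathrm{RD}\le d_0\le2\mathrm{RD}$, because a matching with errors at most $\varepsilon$ moves the center by at most $\varepsilon$. So it suffices to find features for $d_0$.

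Fix a cloud $Z$ representing a class in $U$. Let $S_0\subset\tilde U$ be the balls of fixed clouds around $Z$ with the radii $2m^bR$ and $2m^bR+R$. Apply Theorem 5.1 to $\tilde U$, and write the resulting separation as $3s$, where $s=cR/D\le R$. Cut the range of every feature into intervals of length $s$ and take their preimages. We get a collection $\mathcal S$ of $M\le\mathrm{poly}\cdot\exp(Cm/D^{1+1/n})$ non-empty sets with the following property. Any two clouds of $\tilde U$ at distance at least $R$ lie in two sets from $\mathcal S$ at distance at least $s$.

For a sequence $I=(S_1,\dots,S_l)$ in $\mathcal S$, define
$$u_I(Y)=\max_{0\le i\le l}\mathrm{BD}(Y,S_i),\qquad f_I(A)=\min_{g\in\mathrm{SO}(n)}u_I(gA).$$
Every $f_I$ is a feature for $d_0$.

**Few relevant rotations.** Fix $A\in U$ and set $\delta=s/(C_1\log m)$ for a large constant $C_1$. Choose a base of $A$. If $gA\in\tilde U$, each rotated base point lies in a union of $m$ balls of radius $2m^bR+R$. Cover this union by sets of diameter $\delta/n$. If $g,g'$ put each base point into the same set, then $\mathrm{BD}(gA,g'A)\le\delta$.

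Hence the rotations of $A$ in $\tilde U$ have a $\delta$-net of at most $T=(C_1m)^C$ clouds. Set $L=\lfloor\log_2T\rfloor+1$ and choose $C_1$ so large that $(2L+1)\delta<s/2$.

**Halving.** Call a net cloud $Y$ *alive* for $I$ if $u_I(Y)<s/2$. Call a sequence $I$ of length $l$ *good* if $f_I(A)\le2l\delta$ and at most $T/2^l$ net clouds are alive. The empty sequence is good. For a good sequence of length at most $L$, a minimizing rotation of $A$ lies in $\tilde U$, and its neighbor in the net is alive. Since $T/2^L<1$, no sequence of length $L$ is good. So some good $I$ of length $l<L$ has no good extension by one set.

We claim that the list formed by $f_I$ and all $f_{(I,S)}$, $S\in\mathcal S$, does $\delta$-separate $A$ from every $B$ with $\mathrm{RD}(A,B)\ge R$. Assume not. Then rotations $A',B'$ minimizing $u_I$ have $u_I(A')\le2l\delta$ and $u_I(B')<(2l+1)\delta$, so both lie in $\tilde U$. Take $S\ni A'$ and $S'\ni B'$ from $\mathcal S$ at distance at least $s$. Then
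$$f_{(I,S)}(A)\le2l\delta,\qquad f_{(I,S')}(A)<f_{(I,S')}(B)+\delta<2(l+1)\delta.$$
No net cloud is alive for both extensions. So one of them keeps at most half of the alive clouds and is good, a contradiction.

**Selection.** Let $U_I$ consist of all $A\in U$ for which the list of $I$ has the property in the claim. At most $Q=(M+1)^L$ such sets cover $U$, and each list has $M+1$ features. If $d_0(A,U_I)\le r=\delta/4$ and $\mathrm{RD}(A,B)\ge2R$, the list of $I$ separates $A,B$ by at least $\delta/2$.

Apply Lemma B.1 with $\delta'=r/(16L)$ in place of $\delta$. Here $Q^{16\delta'/r}=M+1$, and $\log P\le\mathrm{poly}$ by the covering bound. We get $\mathrm{poly}\cdot M^2$ features with separation $\delta'/2\ge cR/(D\log^2m)$ for all pairs with $\mathrm{RD}\ge2R$. It remains to use this conclusion with $R/2$ and $b+1$. □

## D. Proofs of the upper bounds at all scales

Let $W$ be the space of ordered clouds, either fixed or under rigid motion. Its metric $d_W$ is defined like BD or RD, with the identity bijection. The permutation group $S_m$ acts on $W$ by isometries, and $X=W/S_m$.

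**Lemma D.1** (ordered clouds)**.** *There are $\kappa=\kappa(n)\in(0,1]$ and a family $\Phi$ of* poly *features on $W$ that separates any $a,a'\in W$ by at least $\kappa\,d_W(a,a')$.*

***Proof.*** For fixed clouds, take all coordinates. Under rigid motion, put the centers of mass at 0. Theorem 3 of (Derksen, 2024) says that real matrices $Y,Y'$ of the same size with $n$ rows satisfy, in the Frobenius norm,
$$\min_{g\in\mathrm O(n)}\|gY-Y'\|\le\big\|\sqrt{Y^TY}-\sqrt{Y'^TY'}\big\|\le\sqrt2\min_{g\in\mathrm O(n)}\|gY-Y'\|.$$

For each $(n+1)$-tuple of indices, possibly repeated, take the entries of $\sqrt{Y^TY}$, where the columns of $Y$ are the corresponding points. To record orientation, similarly to (Blum-Smith et al., 2025), take for each $n$-tuple the least singular value times the sign of the determinant. This is the signed distance to singular matrices, and it changes sign under reflections. All these numbers are $C$-Lipschitz invariants.

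Suppose that they differ by at most $\varepsilon$ for $a,a'$. Then every $(n+1)$-tuple is matched up to $C\varepsilon$ by an orthogonal map. If this map reverses orientation, the signed singular values of all $n$-subtuples are at most $C\varepsilon$ in absolute value. Applying this to a base shows that the tuple is within $C\varepsilon$ of a hyperplane through 0. Composing with the reflection in this hyperplane gives a rotation that matches the tuple up to $C\varepsilon$.

Now fix a base of $a$. Let a rotation $g_i$ match the tuple formed by this base and $a_i$. Then $g_i,g_1$ differ by at most $C\varepsilon$ on the base, and hence on $a_i$. So $g_1$ matches all points up to $C\varepsilon$. □

**Lemma D.2** (patching)**.** *Let $X$ be partitioned into cells $U$. Give each cell a number $\delta_U>0$ and $M$ features on $U$ with values in $[0,L\delta_U]$, where $L$ is an integer. There are $ML$ features on $X$, with values in $[0,\delta_U]$ on each $U$, such that the following holds. If $A,B\in U$ are at distance at least $\delta_U$ from $X\setminus U$ and are $s$-separated by the features of $U$, the new features separate them by at least $\min\{s,\delta_U\}/2$.*

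***Proof.*** For the $l$-th feature $f$ of $U$ and an integer $0\le i<L$, define on $U$
$$F_{li}=\min\big\{\max\{f-i\delta_U,0\},\ \delta_U,\ d(\cdot,X\setminus U)\big\}.$$
This function is 1-Lipschitz in each cell. For $A,B$ in different cells, both values are in $[0,d(A,B)]$. So $F_{li}$ is a feature on $X$. For the pairs in the lemma, the last term of the minimum has no effect. Finally, any interval of length at most $\delta_U$ is covered by two consecutive intervals $[i\delta_U,(i+1)\delta_U]$. □

We also need Theorem 2.2 of (Gottlieb & Krauthgamer, 2015). Let every ball in a finite metric space be covered by $2^\nu$ balls of half the radius, $\nu\ge2$. For any $\rho>0$, there are $O(\nu\log\nu)$ partitions into cells of diameter at most $\rho$ such that every ball of radius $c\rho/\nu$ lies in a cell of one of them.

By the covering bound, this theorem applies to all finite subsets of $X$ with $\nu\le Cm$. It extends to $X$ by Tychonoff compactness, applied to the equivalence relations and to the choice of a partition for each center. So there is an integer $K\le Cm$ such that, for every $\rho$, the space $X$ has poly *padded partitions*: their cells have diameter at most $\rho$, and every ball of radius $\rho/K$ lies in a cell.

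***Proof of Theorem 5.3.*** Choose $b$ with $m^b\ge4K$. For an ordering $a$ of a cloud $A$, call the $m!$ numbers $d_W(a,\pi a)$, $\pi\in S_m$, the *displacements* of $A$. Their multiset is independent of the ordering. For a pair $A\ne B$ in $X$, write $R=d(A,B)$ and $r=\kappa R/100$.

**Step 1.** For every $\rho>0$, we build a family $\mathcal F_\rho$ of $\mathrm{poly}\cdot N_0$ features $X\to[0,\rho]$. It will $c\gamma R$-separate $A,B$ in each of two cases:

(i) $\rho/(4K)\le R\le\rho/(2K)$;

(ii) $R\le\rho/(2K)$, and neither cloud has a displacement in $(4r,4\rho]$.

In both cases, $A,B$ lie in one cell $U$ of a padded partition, at distance at least $\rho/(2K)$ from its complement. Features on $U$ can be shifted to have values in $[0,\rho]$. By Lemma D.2 with $\delta_U=\rho/(2K)$, it suffices to separate the pair by features on $U$. For (i), these features are given by the assumption at the scale $\rho/(4K)$.

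For (ii), fix an ordering $z$ of a cloud in $U$. For each $\varphi\in\Phi$, define the feature
$$f(Y)=\tfrac13\min_y\big(\varphi(y)+2\max\{d_W(y,z)-\rho,0\}\big),$$
where $y$ runs over all orderings of $Y$. Choose orderings $a,a'$ of $A,B$ within $\rho$ of $z$. The expression under the minimum equals $\varphi(a)\le\varphi(z)+\rho$ at $y=a$. It exceeds $\varphi(z)+\rho$ if $d_W(y,z)>3\rho$.

Hence a minimizing ordering $y$ of $A$ has $d_W(y,a)\le4\rho$, and so $d_W(y,a)\le4r$ by (ii). Thus $\varphi(a)-4r\le3f(A)\le\varphi(a)$, and similarly for $B$. Since $d_W(a,a')\ge R$, Lemma D.1 gives $\varphi$ with $3|f(A)-f(B)|\ge\kappa R-4r\ge\kappa R/2$.

**Step 2.** We find poly Lipschitz functions that locate a suitable $\rho$. Set $J=\lfloor\log_2m!\rfloor$. For $0\le j\le J$, let $\sigma_j(A)$ be the $2^j$-th smallest displacement of $A$. Let $\sigma_{J+1}(A)$ be the diameter of $A$. These functions are 2-Lipschitz, and $0=\sigma_0\le\dots\le\sigma_{J+1}$.

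Include all $\sigma_j/2$ in the final family. For fixed clouds, also include the coordinates of the center of mass. These features $cR$-separate $A,B$ unless $|\sigma_j(A)-\sigma_j(B)|<r/8$ for all $j$ and, for fixed clouds, the centers are within $r$. Assume these inequalities from now on.

Then $R\le2\sigma_{J+1}(A)+2r$, so $\sigma_{J+1}(A)>r$. Choose $j$ with $\sigma_j(A)\le r<\sigma$, where $\sigma=\sigma_{j+1}(A)$. We claim that neither cloud has a displacement in $(4r,\sigma-3r)$.

Let $Y$ be $A$ or $B$, with a fixed ordering. The set $\Pi$ of permutations with displacement at most $2r$ has at least $2^j$ elements. Let $\pi$ have displacement less than $\sigma-3r$. Displacement is subadditive, so all elements of $\Pi\cup\pi\Pi$ have displacement less than $\sigma-r\le\sigma_{j+1}(Y)$. There are fewer than $2^{j+1}$ such permutations, also for $j=J$ because $m!<2^{J+1}$. Hence $\Pi$ meets $\pi\Pi$, and $\pi$ has displacement at most $4r$. The claim follows.

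If $\sigma\le100KR$, choose a power of two $\rho$ satisfying (i). If $\sigma>100KR$, the power of two $\rho\in(\sigma/16,\sigma/8]$ satisfies (ii) by the claim. In both cases, $c\le\rho/\sigma\le Cm$.

**Step 3.** Fix an index $0\le j\le J$, a residue modulo 3, and an integer $o$ with $|o|\le C\log m$. Partition $X$ into the set $\{\sigma_{j+1}=0\}$ and the cells
$$U_i=\{Y:\ 2^{i-1}\le\sigma_{j+1}(Y)<2^{i+2}\}$$
for all integers $i$ with this residue. Give the first set zero features. Give $U_i$ the family $\mathcal F_\rho$ with $\rho=2^{i+o}$ and the number $\delta_{U_i}=2^{i-3}$. Apply Lemma D.2. All choices together give $\mathrm{poly}\cdot N_0$ features.

For the pair in Step 2, choose $i$ with $2^i\le\sigma<2^{i+1}$, and choose $o$ giving the required $\rho$. We have $|\sigma_{j+1}(B)-\sigma|<r/8<2^{i-2}$, and $\sigma_{j+1}$ is 2-Lipschitz. So both clouds lie in $U_i$ at distance at least $2^{i-3}\ge r/16$ from its complement. By Step 1 and Lemma D.2, they are $c\gamma R$-separated. □

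***Proof of Theorem 5.4.*** Theorem 4.2 gives $D^{1+1/n}\ge cm/\log(6N)$. Since $D\ge1$ and $\log(6N)\le4\log N$ for $N\ge2$, both lower bounds follow.

For the upper bounds, set $D=\min\{m,\lceil C_1\Delta\rceil\}$ for a large constant $C_1\ge2$. Theorems 5.1–5.3 give distortion $CD$ for fixed clouds and $CD\log^2m$ for rigid classes, with at most $m^C\exp(Cm/D^{1+1/n})$ features. If $D=m$, the exponential factor is bounded by a constant. Otherwise it is at most $\sqrt N$ by the choice of $C_1$. So the number of features is at most $N$ whenever $N$ exceeds a sufficiently large fixed power of $m$. □
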